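# COSIM: Tight Certifiably Robust Learning-Reasoning Conformal Prediction via Worst-Case Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing lets conformal prediction keep its coverage under bounded $\ell_2$ attacks. With finitely many noise samples, however, existing certificates are conservative, because they rely on confidence bounds or on Jensen's inequality. We propose COSIM, which calibrates on simulated worst-case scores and needs neither. Its main tool is a random order statistic of noisy model outputs whose law is exactly the worst-case law under attack. COSIM applies to every monotone score, and we show that this includes reasoning with weighted implication rules. With $n$ calibration points and no ties, its worst-case coverage lies between $1-\alpha$ and $1-\alpha+1/(n+1)$, for any number of test-time noise samples. Allowing a one-sided error $\varepsilon$ preserves validity and costs

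$$(1+o(1))\exp\big(\rho\sqrt{2\log(1/\varepsilon)}+\rho^2/2\big)$$

expected model evaluations per simulated output, where $\rho$ is the ratio of attack radius to noise level. This simulation cost is optimal, including the leading constant, whereas calibration by Clopper–Pearson bounds needs $\Omega(\varepsilon^{-2})$ evaluations per point. We also prove that, for a given score, no valid calibration based on noisy outputs alone has smaller limiting prediction sets.

## 1 Introduction

A neural network used in a safety-critical system should report its uncertainty, and the report should remain reliable when the input is manipulated. Conformal prediction meets the first requirement by returning a set that contains the true label with probability $1-\alpha$ (Vovk et al., 2005). Gendler et al. (2022) addressed the second by combining it with randomized smoothing (Cohen et al., 2019). The COLEP framework of Kang et al. (2024) adds logical reasoning. It bounds each smoothed model, propagates the bounds through probabilistic circuits (PCs), and calibrates on worst-case scores.

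Smoothed quantities have to be estimated by sampling. Most methods absorb the estimation error in confidence bounds, which shrink only as the inverse square root of the number of samples. The alternative is to certify the average coverage directly, which leaves a Jensen gap that does not shrink at all. We therefore ask: *Can finitely many model evaluations give the best certificate that smoothing allows? How many are needed?*

In this work we answer the first question affirmatively. Calibration needs only one *draw* from the worst-case score distribution at each calibration point, and we produce such a draw without estimating the distribution. We also determine the optimal cost of producing it.

- We give the exact range of the reasoning component, replacing the relaxation in Theorem 1 of Kang et al. (Theorem 1).
- We construct an exact worst-case sampler, and approximate samplers of asymptotically optimal cost (Theorem 2).
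- We prove matching lower and upper bounds on worst-case coverage (Theorems 3 and 4). These replace Theorems 2 and 3 of Kang et al. and their Monte Carlo correction.
- We prove that the resulting threshold is asymptotically optimal, and we separate it from the strongest later methods (Theorems 5 and 6).

**Related work.** RSCP+ (Yan et al., 2024) and CAS (Zargarbashi et al., 2024) correct smoothed scores with concentration inequalities. BinCP (Zargarbashi and Bojchevski, 2025) binarizes the score and uses Clopper–Pearson bounds. RCP1 (Zargarbashi et al., 2025) uses one noise sample and Jensen's inequality. Closest to us are *Front-Loaded Robust Conformal Prediction* (2026) and the calibration-heavy rule of Zargarbashi et al. (2026, Proposition 1), which spend their samples during calibration. With one test-time sample, the latter targets the same worst-case coverage as we do, but approaches it through confidence bounds. Exact certification of general reasoning layers is computationally hard (Yang et al., 2022; Manginas et al., 2025).

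Our sampler draws on Bernoulli factories (Keane and O'Brien, 1994), particularly constructions from Bernstein polynomials (Nacu and Peres, 2005) and power series (Mendo, 2019). A factory transforms one probability. We must transform a distribution function at all thresholds simultaneously. The transform is known in actuarial science (Wang, 2000), and Chiang et al. (2020) and Kumar et al. (2020) use it to certify quantiles and means.

## 2 Preliminaries

Let $(X_i,Y_i)_{i\le n+1}$ be i.i.d. from a law $P$ on $\mathbb R^d\times[N_c]$. The first $n$ pairs are used for calibration, and all models are fixed beforehand. Fix $\alpha\in(0,1)$, an attack radius $\delta>0$ and a noise level $\sigma>0$, and put $\rho=\delta/\sigma$.

An *attack* chooses $\tilde X_{n+1}$ with $\|\tilde X_{n+1}-X_{n+1}\|_2\le\delta$. It may use the models, all the data and the calibrated threshold. As usual in randomized smoothing, it does not see the fresh test-time randomness.

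Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and define

$$c(p)=c_\rho(p)=\Phi(\Phi^{-1}(p)-\rho),\qquad g(p)=c'(p)=e^{\rho\Phi^{-1}(p)-\rho^2/2},$$

$$\omega(\theta)=\omega_\rho(\theta)=1-c(1-\theta)=\Phi(\Phi^{-1}(\theta)+\rho).$$

The function $c$ is an increasing convex bijection of $[0,1]$. Hence

$$|c(p)-c(p')|\le\omega(|p-p'|),\qquad \omega(\theta)\ge\theta g(1-\theta). \tag{1}$$

For $\xi\sim\mathcal N(0,\sigma^2I)$, every Borel set $E$ and $\|\tilde x-x\|_2\le\delta$, Cohen et al. (2019) show that

$$\mathbb P[\tilde x+\xi\in E]\ge c\big(\mathbb P[x+\xi\in E]\big). \tag{2}$$

## 3 Learning-Reasoning Pipeline with Simulated Calibration

### 3.1 Overview of COSIM

The *learning component* consists of Borel functions $f_q:\mathbb R^d\times[N_c]\to\mathbb R$, $q\in[D]$, called *sensors*. At test time each sensor is evaluated on $m$ noisy inputs.

The *reasoning component* consists of Borel functions $\Psi_y:\mathbb R^{D\times m}\times[0,1]\to\mathbb R$ that are nondecreasing in each of the $Dm$ matrix entries. We set $\Psi_y=+\infty$ if some entry is $+\infty$. The score and prediction set are

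$$S(x,y)=\Psi_y\big((f_q(x+\xi_{qt},y))_{q\le D,\,t\le m},\,u\big),\qquad C_\tau(x)=\{y:S(x,y)\le\tau\}. \tag{3}$$

Here the $\xi_{qt}\sim\mathcal N(0,\sigma^2I)$ and the uniform tie-breaker $u$ are independent. With $D=1$, this covers the single evaluation of RCP1, the empirical mean of RSCP+ and the vote count of BinCP.

Write $F_{q,x,y}(s)=\mathbb P[f_q(x+\xi,y)\le s]$. Let $V$ have independent entries, where $V_{qt}$ has distribution function $c\circ F_{q,x,y}$. Define

$$H_{x,y}(\tau)=\mathbb P[\Psi_y(V,u)\le\tau],\qquad H(\tau)=\mathbb E\,H_{X,Y}(\tau). \tag{4}$$

We call $H(\tau)$ the *worst-case coverage* of $C_\tau$. Theorems 4 and 5 show that it is exactly the coverage that noisy sensor outputs can certify.

### 3.2 Reasoning with Implication Rules

In the pipeline of Kang et al., $D=N_c+L$ binary models output class and concept probabilities $\hat\pi_q(x)$. The $r$-th PC encodes a set $\mathcal E_r$ of implications $q\Rightarrow q'$ between these variables, with weights $w_{rqq'}>0$. For $\pi\in[0,1]^D$ it defines a law on $\mu\in\{0,1\}^D$:

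$$\nu_{r,\pi}(\mu)\propto\prod_q\pi_q^{\mu_q}(1-\pi_q)^{1-\mu_q}\exp\Big(\sum_{(q\Rightarrow q')\in\mathcal E_r}w_{rqq'}\,\mathbb I[\mu_q\le\mu_{q'}]\Big).$$

The corrected probability of class $j$ is $\Gamma_j(\pi)=\sum_r\beta_r\,\nu_{r,\pi}(\mu_j=1)$, with fixed mixture weights $\beta_r$.

To put this in the form (3), take $f_q(x,y)=1-\hat\pi_q(x)$ and

$$\Psi_y(v,u)=1-(1-u)\,\Gamma_y(\mathbf 1-\bar v), \tag{5}$$

where $\bar v$ is the vector of row means, clipped to $[0,1]$. Theorem 1 shows that this $\Psi_y$ is monotone.

### 3.3 Conformal Prediction with COSIM

**Definition 1.** A *$(\rho,\varepsilon)$-sampler* is a randomized algorithm that reads almost surely finitely many i.i.d. draws from an unknown distribution $F$ on $(-\infty,+\infty]$. Its output $W$ must satisfy

$$c_\rho(F(s))-\varepsilon\le\mathbb P[W\le s]\le c_\rho(F(s))\qquad\text{for all }F\text{ and all }s\in\mathbb R.$$

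Its *cost* is the supremum over $F$ of the expected number of draws.

COSIM calibrates in three steps.

1. For each $i\le n$, $q\le D$ and $t\le m$, run an independent $(\rho,\varepsilon)$-sampler on fresh evaluations of $f_q(X_i+\xi,Y_i)$. Call the output $W^i_{qt}$.
2. Compute $\tilde S_i=\Psi_{Y_i}(W^i,u_i)$ with independent uniform $u_i$.
3. Let $\hat\tau$ be the $k$-th smallest of $\tilde S_1,\dots,\tilde S_n,+\infty$, where $k=\lceil(1-\alpha)(n+1)\rceil$.

The prediction set is $C_{\hat\tau}$, with no correction at test time. We calibrate on true-label scores because the one-versus-rest calibration of Kang et al. does not guarantee marginal coverage (Appendix A).

## 4 Tight Certifiably Robust Conformal Prediction

We certify the two components and then combine the results. All proofs are in the appendix.

### 4.1 Certification of the Reasoning and Learning Components

**Theorem 1 (Exact Bounds for the Reasoning Component).** *For any sets of implications with positive weights, $\Gamma_j$ is nondecreasing in every coordinate. Its range over a box $\underline\pi\le\pi\le\overline\pi$ is therefore exactly $[\Gamma_j(\underline\pi),\Gamma_j(\overline\pi)]$.*

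*Remarks.* Kang et al. bound a numerator and a denominator separately, which can lose everything. Suppose the interval for $\pi_j$ lies inside $(0,1)$. To a single PC, add rules of a fixed weight on disjoint new variables, each with interval $[1/4,3/4]$. Their factors cancel from $\Gamma_j$. In the separate bounds each factor is maximized once and minimized once, so the certified interval tends to $[0,1]$ as rules are added.

**Theorem 2 (Optimal Worst-Case Simulation).** *Fix $\rho>0$.*

*(a) There is an explicit $(\rho,0)$-sampler.*

*(b) As $\varepsilon\to0$, the infimum of the costs of all $(\rho,\varepsilon)$-samplers is $(1+o(1))B_\rho(\varepsilon)$, where*

$$B_\rho(\varepsilon)=\exp\big(\rho\sqrt{2\log(1/\varepsilon)}+\rho^2/2\big).$$

*An explicit family attains this asymptotic cost.*

*(c) Let $\rho\le1/2$, $\theta\in(0,1)$ and $\Lambda=\Phi(-\rho)(1+3\log(1/\theta))$. There is an explicit sampler with error $\varepsilon=\omega(\theta)+\theta\Lambda$ and cost at most $g(1-\theta)+\Lambda$.*

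*Remarks.* For $\rho\le1/2$, the exact sampler draws a pair $(K,Q)$ from a fixed law, takes $Q$ samples and returns the $K$-th smallest. Larger $\rho$ is handled by composition. By (b), an exact sampler must have infinite cost, although it stops almost surely. For positive error, the cost grows more slowly than every power of $1/\varepsilon$.

Kang et al. use $\rho=1/2$ in their experiments. For this value, (c) with $\theta=10^{-6}$ gives error below $2.5\times10^{-5}$ with fewer than 23 expected evaluations.

### 4.2 End-to-End Certification

**Theorem 3 (Tight Robust Conformal Prediction with COSIM).** *For every $P$, all sensors, every monotone reasoning component and every attack,*

$$\mathbb P\big[Y_{n+1}\in C_{\hat\tau}(\tilde X_{n+1})\big]\ \ge\ \mathbb E\,H(\hat\tau)\ \ge\ 1-\alpha. \tag{6}$$

*Moreover, with $H(\tau-)$ denoting the left limit,*

$$\mathbb E\,H(\hat\tau-)\ \le\ 1-\alpha+\frac1{n+1}+Dm\varepsilon. \tag{7}$$

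*With the samplers of Theorem 2, calibration stops almost surely when $\varepsilon=0$. As $\varepsilon\to0$, it uses at most $(1+o(1))\,Dm\,B_\rho(\varepsilon)$ expected sensor evaluations per point.*

*Remarks.* The error $\varepsilon$ affects only conservativeness. If $H$ is continuous and $\varepsilon=0$, the worst-case coverage obeys the same two bounds as ordinary split conformal prediction without an adversary. For fixed $D$, $m$ and $\rho$, the choice $\varepsilon=1/n$ gives excess $O(1/n)$ from $n^{1+o(1)}$ expected evaluations in total.

**Theorem 4 (Certified Coverage of Any Threshold).** *For any threshold $\tau$ computed from the calibration data and any attack, the coverage of $C_\tau$ conditional on the calibration is at least $H(\tau)$. Let*

$$\hat H(\tau)=\frac1n\sum_{i\le n}\mathbb I[\tilde S_i\le\tau],\qquad e_n=\sqrt{\frac{\log(2/\beta)}{2n}}.$$

*With probability at least $1-\beta$, simultaneously for all $\tau\in\mathbb R$,*

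$$\hat H(\tau)-e_n\le H(\tau)\le\hat H(\tau)+e_n+Dm\varepsilon.$$

*Remarks.* Because the bound is uniform, it also certifies a threshold obtained by standard, non-robust calibration on the same data.

## 5 Theoretical Analysis of COSIM

### 5.1 Characterization of Valid Calibration Rules

Fix $\Psi$, and call the pair $(P,f)$ an *instance*. An *output-only* calibration rule sees $Y_1,\dots,Y_n$ and adaptively requests values $f_q(X_i+\xi,y)$, each with fresh noise. It sees neither $X_i$ nor $\xi$. After almost surely finitely many requests, it returns a threshold $\tau'\in[-\infty,\infty]$. The rule is *valid* if $C_{\tau'}$ has coverage at least $1-\alpha$ for every instance and every attack.

COSIM is output-only. So are RCP1, the calibration-heavy rule, the Hoeffding version of RSCP+, and BinCP with a fixed binarization.

**Theorem 5 (Optimality of the COSIM Threshold).**

*(a) An output-only rule is valid if and only if $\mathbb E\,H(\tau')\ge1-\alpha$ on every instance.*

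*(b) Fix an instance and let $\tau^*=\inf\{\tau:H(\tau)\ge1-\alpha\}$. Suppose that $H(\tau)>1-\alpha$ for all $\tau>\tau^*$. If $n\to\infty$ and $\varepsilon\to0$, then $\hat\tau\to\tau^*$ in probability. If the thresholds of any valid output-only rules converge in probability to a constant $\tau'$, then $\tau'\ge\tau^*$. Thus $C_{\tau^*}(x)\subseteq C_{\tau'}(x)$ for every input and every realization of the noise.*

*Remarks.* The competing rule may use arbitrarily many evaluations. By (a) and (7), when $H$ is continuous it can remove at most $1/(n+1)+Dm\varepsilon$ of COSIM's worst-case coverage, on any instance and at any $n$.

### 5.2 Comparison between COSIM and Existing Certificates

We compare with the population ($n=\infty$) versions of three methods, all with $D=1$. Where we simplify a correction, the simplification makes that method's sets smaller.

- **RCP1** has $m=1$. Its threshold is the $c^{-1}(1-\alpha)$-quantile of $f(X+\xi,Y)$.
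- **BinCP** has a binary sensor. Let $p_\alpha$ be the $\alpha$-quantile of $F_{X,Y}(0)$. A label is kept if the level-$(1-\beta)$ Clopper–Pearson upper bound on its probability of output $0$, computed from $m$ test samples, is at least $c(p_\alpha)$. We grant it $p_\alpha$ exactly and make no deduction from $\alpha$.
- **The calibration-heavy rule** has $m=1$ and threshold $\inf\{\tau:\mathbb E\,c(\underline p(\tau))\ge1-\alpha+\beta\}$. Here $\underline p(\tau)$ is a Clopper–Pearson lower bound on $F_{X,Y}(\tau)$ from $M$ samples. We use level $1-\beta$ in place of the published $1-\beta/n$.

**Theorem 6 (Separation from Existing Certificates).** *For each of these methods there is an instance with continuous $H$ on which its threshold $\tau'$ satisfies the following.*

*(a) RCP1: $H(\tau')=\Phi\big(\Phi^{-1}(1-\alpha)+\rho-\delta/\bar\sigma\big)>1-\alpha$, for any prescribed $\bar\sigma>\sigma$.*

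*(b) BinCP: $H(\tau')\ge1-\alpha+(\Phi^{-1}(1-\beta)-o(1))\sqrt{\alpha(1-\alpha)/m}$ as $m\to\infty$, for fixed $\beta\in(0,1/2)$.*

*(c) Calibration-heavy rule: $H(\tau')\ge1-\alpha+\kappa/\sqrt M$ for all $M$ and $\beta$, where $\kappa>0$ depends only on $\alpha$ and $\rho$.*

*Remarks.* On the same instances, COSIM has excess at most $1/(n+1)+m\varepsilon$. For $\alpha=0.1$ and $\rho=1/2$, RCP1 can have worst-case coverage above $0.96$ even with unlimited data. To reach excess $\varepsilon$, the other two methods need $\Omega(\varepsilon^{-2})$ evaluations, per test point and per calibration point respectively. COSIM needs $\varepsilon^{-o(1)}$ expected evaluations per calibration point, for any fixed $m$.

**Conclusion.** Worst-case scores under Gaussian smoothing can be sampled exactly from noisy evaluations at clean inputs. This gives tight robust coverage for every monotone learning-reasoning pipeline, and we have determined the optimal cost of the simulation.

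# Appendix

## A Discussions and Limitations

**One-versus-rest calibration.** Theorem 2 of Kang et al. calibrates class $j$ on the binary labels $\mathbb I[Y_i=j]$ of all calibration points. Its proof bounds the miscoverage by the largest binary miscoverage, but errors from different classes add up.

For a counterexample, take 100 equally likely classes, $\alpha=0.1$, the constant model $\hat\pi_j=0.01$ and no rules. Their calibration score is $0.01+0.99u_i$ if $Y_i\ne j$, and $0.99+0.01u_i$ otherwise. It is below $0.99$ with probability $0.98$, so all 100 thresholds are below $0.99$ with probability tending to one. The test score of every label is at least $0.99$. The coverage therefore tends to zero as $n\to\infty$.

**Limitations.** This work is theoretical and reports no experiments. Theorem 5 concerns a fixed score and output-only rules. White-box information, or known constraints between outputs such as softmax normalization, may permit smaller sets. The cost lower bound concerns samplers and is not claimed for all calibration procedures.

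Finally, (3) uses independent noise for different sensors, so heads of a shared network need separate forward passes. Alternatively, one can treat the entire learning-reasoning pipeline as a single sensor.

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 1

Let $\pi\in(0,1)^D$. Since $\mathbb I[\mu_q\le\mu_{q'}]=1-\mu_q+\mu_q\mu_{q'}$, the function $\log\nu_{r,\pi}$ is an affine function plus a nonnegative combination of products $\mu_q\mu_{q'}$. It is therefore supermodular.

The FKG inequality (Fortuin et al., 1971) states that nondecreasing functions have nonnegative covariance under a log-supermodular law on $\{0,1\}^D$. Consequently,

$$\frac{\partial}{\partial\pi_q}\nu_{r,\pi}(\mu_j=1)=\frac{\operatorname{Cov}(\mu_j,\mu_q)}{\pi_q(1-\pi_q)}\ge0.$$

The normalizing constant is at least $1$ on $[0,1]^D$, so the marginal is continuous there and monotonicity extends to the boundary. Mixing over $r$ preserves both properties, which gives the stated range. ∎

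### B.2 Proof of Theorem 2

We first split $g$ into a power series with nonnegative coefficients and a concave remainder.

**Lemma 1 (Decomposition of the Likelihood Ratio).** *Let $0<\rho\le1/2$. On $[0,1)$ define $a(p)=p\,g((1+p^2)/2)$ and $b=g-a$.*

*(i) $a(p)=\sum_{j\ge1}2j\,a_j\,p^{2j-1}$, with $a_j\ge0$ and $\sum_ja_j=\Phi(\rho)$.*

*(ii) $b$ extends to a continuous concave function on $[0,1]$ with $b(0)=b(1)=0$. In particular $b\ge0$. Also $\int_0^1b=\Phi(-\rho)$.*

*Proof.* (i) The function $\zeta(v)=\Phi^{-1}((1+v)/2)$ is nonnegative on $[0,1)$ and satisfies $\zeta'=\sqrt{\pi/2}\,e^{\zeta^2/2}$. By induction, each derivative of $\zeta$ is a polynomial in $\zeta$ and $e^{\zeta^2/2}$ with nonnegative coefficients. Hence $g((1+v)/2)=e^{\rho\zeta(v)-\rho^2/2}$ and all its derivatives are nonnegative on $[0,1)$.

By Bernstein's theorem (Widder, 1941, Chapter IV), such a function equals its Taylor series $\sum_i\gamma_iv^i$ on $[0,1)$. Put $a_j=\gamma_{j-1}/(2j)$. Then $\sum_ja_j=\int_0^1a=c(1)-c(1/2)=\Phi(\rho)$.

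(ii) Write $z=\Phi^{-1}(p)$, $\psi=(1+p^2)/2=p+(1-p)^2/2$ and $\lambda(p)=(\rho+z)/\phi(z)$. Differentiation gives

$$g'=\frac{\rho g}{\phi(z)}>0,\qquad g''=\lambda g',\qquad \lambda'=\frac{1+\rho z+z^2}{\phi(z)^2}>0,\qquad a''(p)=g'(\psi)\big(3p+p^3\lambda(\psi)\big).$$

We show that $g''\le a''$ on $(0,1)$. Since $\psi\ge1/2$, we have $a''>0$, which settles the case $z\le-\rho$.

For $z>-\rho$, put $\lambda=\lambda(p)>0$. Monotonicity of $\lambda(\cdot)=(\log g')'$ gives $\lambda(\psi)\ge\lambda$ and $g'(\psi)\ge g'(p)(1+\lambda(1-p)^2/2)$. It therefore suffices to prove

$$\lambda\le\big(1+\lambda(1-p)^2/2\big)(3p+p^3\lambda). \tag{8}$$

**Case (1): $-\rho<z\le0$.** Here $\phi(z)\ge\phi(1/2)>1/3$ and $p\ge1/2+z$. Thus $\lambda\le3(1/2+z)\le3p$, and (8) holds.

**Case (2): $z>0$.** Let $\mathcal M=(1-p)/\phi(z)$ be the Mills ratio. Komatu's (1955) inequality $\mathcal M\le\sqrt{z^2+2}-z$ gives $z\mathcal M\le1-\mathcal M^2/2$. Hence

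$$A:=(1-p)\lambda=(z+\rho)\mathcal M\le1-\mathcal M^2/2+\mathcal M/2\le9/8.$$

Expanding (8) turns it into $J(p,A)\le0$, where

$$J(p,A)=A\big(1-p/2+5p^2/2\big)-p^3A^2/2-3p.$$

On $[1/2,1]\times[0,9/8]$ we have $\partial_AJ\ge11/8-9/8>0$ and $\partial_p^2J=5A-3pA^2\ge0$. So the maximum of $J$ is one of

$$J(1/2,\,9/8)=-33/1024,\qquad J(1,\,9/8)=-33/128.$$

Both are negative, and $b$ is concave.

Clearly $b(0+)=b(0)=0$. At the other endpoint, write $b(p)=(1-p)g(p)-p\,(g(\psi)-g(p))$. The first term tends to zero by (1). On $[1/2,1)$ the function $g'$ is increasing, and $1-p\le2(1-\psi)$. Therefore

$$0\le g(\psi)-g(p)\le2(1-\psi)^2g'(\psi)=2\rho\,\frac{1-\psi}{\phi(\Phi^{-1}(\psi))}\,(1-\psi)g(\psi)\longrightarrow0.$$

Finally, $\int_0^1b=1-\Phi(\rho)=\Phi(-\rho)$. ∎

We now prove the theorem in five steps.

**Step 1: the exact sampler for $\rho\le1/2$.** Let $b_N(p)=\sum_{i=0}^Nb(i/N)\binom Nip^i(1-p)^{N-i}$ be the Bernstein polynomials of $b$. Then $b_1=0$ and $b_N\to b$ uniformly. Multiplying $b_{N-1}$ by $p+(1-p)$ gives, for $N\ge2$,

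$$b_N(p)-b_{N-1}(p)=\sum_{i=1}^{N-1}d_{N,i}\binom Nip^i(1-p)^{N-i},$$

$$d_{N,i}=b\Big(\frac iN\Big)-\frac iN\,b\Big(\frac{i-1}{N-1}\Big)-\Big(1-\frac iN\Big)b\Big(\frac i{N-1}\Big).$$

Concavity gives $d_{N,i}\ge0$. Define the law of $(K,Q)$ by

$$\mathbb P[(K,Q)=(2j,2j)]=a_j,\qquad \mathbb P[(K,Q)=(i+1,N+1)]=\frac{d_{N,i}}{N+1}, \tag{9}$$

for $j\ge1$, $N\ge2$ and $1\le i\le N-1$. The first family has $K=Q$, and the second has $K<Q$.

The maximum of $2j$ independent uniforms has density $2jp^{2j-1}$. The $(i+1)$-th smallest of $N+1$ has density $(N+1)\binom Nip^i(1-p)^{N-i}$. Mixing these densities with the weights (9) gives $a+b=g$. Thus the weights sum to one, and

$$\mathbb P[\mathrm{Bin}(Q,p)\ge K]=c(p)\qquad\text{for all }p\in[0,1].$$

The $K$-th smallest of $Q$ draws from $F$ is at most $s$ exactly when at least $K$ of the draws are at most $s$. This has probability $c(F(s))$, so we have a $(\rho,0)$-sampler.

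**Step 2: truncation and part (c).** A nonnegative concave function on $[0,1]$ is unimodal and satisfies $\max b\le2\int b$. Split $[0,1]$ into $N$ equal intervals. On one interval containing a maximizer, bound $b$ by $\max b$. On every other interval, bound it by its value at the endpoint nearer that maximizer. This gives

$$(N+1)\int b_N=\sum_{i=0}^Nb(i/N)\ge N\int b-\max b\ge(N-2)\int b.$$

Hence, for integers $t\ge2$,

$$\mathbb P[K<Q,\ Q>t]=\int(b-b_{t-1})\le3\Phi(-\rho)/t.$$

For $t=0$ and $t=1$, this probability equals $\Phi(-\rho)$. With $p_0=1-\theta$ we obtain

$$\mathbb E\Big[\mathbb I[K<Q]\sum_{t=0}^{Q-1}p_0^t\Big]\le\Phi(-\rho)\Big(1+3\sum_{t\ge1}\frac{p_0^t}t\Big)=\Lambda. \tag{10}$$

Modify the sampler as follows. After drawing $(K,Q)$, proceed with probability $p_0^Q$. Otherwise return $+\infty$ without reading any samples. This can only lower $\mathbb P[W\le s]$, and it does so by at most

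$$\mathbb E[1-p_0^Q]\le\sum_ja_j(1-p_0^{2j})+\theta\Lambda=\int_{p_0}^1a+\theta\Lambda\le\omega(\theta)+\theta\Lambda.$$

Here we used (10) and $a\le g$. Since $Qp_0^Q\le\sum_{t<Q}p_0^t$, the cost is

$$\mathbb E[Qp_0^Q]\le p_0\,a(p_0)+\Lambda\le g(1-\theta)+\Lambda.$$

This proves (c).

**Step 3: the upper bound for $\rho\le1/2$.** The Gaussian tail estimate $\Phi(-z)\sim\phi(z)/z$ implies

$$-\Phi^{-1}(\varepsilon')=\sqrt{2\log(1/\varepsilon)}+o(1)\qquad\text{for }\varepsilon'\in\{\varepsilon/2,\ \varepsilon,\ \varepsilon\log(1/\varepsilon)\}. \tag{11}$$

If $\theta$ solves $\omega(\theta)=\varepsilon'$ for one of these values, then

$$g(1-\theta)=\exp\big(-\rho\Phi^{-1}(\varepsilon')+\rho^2/2\big)=(1+o(1))B_\rho(\varepsilon). \tag{12}$$

Take $\varepsilon'=\varepsilon/2$. Then $\Lambda=O(\log(1/\varepsilon))=o(g(1-\theta))$, so $\theta\Lambda=o(\omega(\theta))$ by (1). For small $\varepsilon$, the sampler in (c) has error at most $\varepsilon$ and cost at most $(1+o(1))B_\rho(\varepsilon)$.

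**Step 4: general $\rho$.** Suppose the construction is available for $\rho_1$ and $\rho_2$, and let $\rho=\rho_1+\rho_2$. Feed independent outputs of a $(\rho_1,\varepsilon_1)$-sampler into a $(\rho_2,\varepsilon_2)$-sampler. By (1) and $c_{\rho_2}\circ c_{\rho_1}=c_\rho$, the result is a $(\rho,\ \omega_{\rho_2}(\varepsilon_1)+\varepsilon_2)$-sampler. In particular, exact samplers compose to an exact sampler.

Our samplers choose their number of draws independently of the values drawn, so costs multiply. Set $\varepsilon_2=\varepsilon/2$, $z=-\Phi^{-1}(\varepsilon/2)$ and $\varepsilon_1=\Phi(-z-\rho_2)$. The total error is $\varepsilon$. By (11), the cost is at most

$$(1+o(1))\,e^{\rho_1(z+\rho_2)+\rho_1^2/2}\,e^{\rho_2z+\rho_2^2/2}=(1+o(1))\,e^{\rho z+\rho^2/2}=(1+o(1))B_\rho(\varepsilon).$$

Every $\rho$ is a finite sum of numbers in $(0,1/2]$. Induction now proves (a) and the upper bound in (b).

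**Step 5: the lower bound.** Take any $(\rho,\varepsilon)$-sampler of cost $B$. Run it on the all-zero stream, and let $Q_0$ be the number of draws it reads. Its output is at most $0$ with probability at least $1-\varepsilon$.

Run it again with the same internal randomness, but replace each zero by a one independently with probability $\theta$. Its output is now at most $0$ with probability at most $c(1-\theta)=1-\omega(\theta)$.

The two runs agree unless one of the first $Q_0$ entries was replaced. Since $Q_0$ is independent of the replacements, this has probability at most $\theta\,\mathbb EQ_0\le\theta B$. Thus

$$\varepsilon\ge\omega(\theta)-B\theta\qquad\text{for all }\theta\in(0,1).$$

(The supremum of the right side is the Gaussian privacy profile of Balle and Wang, 2018.) Choose $\theta$ with $\omega(\theta)=\varepsilon\log(1/\varepsilon)$. By (1) and (12),

$$B\ge\Big(1-\frac1{\log(1/\varepsilon)}\Big)g(1-\theta)=(1+o(1))B_\rho(\varepsilon).\qquad∎$$

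### B.3 Proof of Theorem 3

**Lemma 2 (Comparison through a Monotone Score).** *Let $V$ and $V'$ be $D\times m$ matrices, each with independent entries in $(-\infty,+\infty]$ and independent of $u$. Suppose that $\mathbb P[V_{qt}\le s]\ge\mathbb P[V'_{qt}\le s]-\eta$ for all $q,t$ and all real $s$, where $\eta\ge0$. Then for every real $\tau$,*

$$\mathbb P[\Psi_y(V,u)\le\tau]\ge\mathbb P[\Psi_y(V',u)\le\tau]-Dm\eta.$$

*Proof.* Replace the entries one at a time. With $u$ and the other entries fixed, the values of one entry for which $\Psi_y\le\tau$ form $\emptyset$, $\mathbb R$, or a half-line unbounded below. The hypothesis extends to all such sets by taking limits. Each replacement therefore loses at most $\eta$. ∎

Let $\tilde H_{x,y}$ be the distribution function of the simulated score at $(x,y)$, and put $\tilde H=\mathbb E\tilde H_{X,Y}$. Definition 1 and Lemma 2 give

$$H(\tau)-Dm\varepsilon\le\tilde H(\tau)\le H(\tau)\qquad(\tau\in\mathbb R). \tag{13}$$

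By (2), $F_{q,\tilde x,y}\ge c\circ F_{q,x,y}$ whenever $\|\tilde x-x\|_2\le\delta$. Lemma 2 with $\eta=0$ then gives

$$\mathbb P[S(\tilde x,y)\le\tau]\ge H_{x,y}(\tau). \tag{14}$$

Both (14) and $\tilde H\le H$ also hold at $\tau=\pm\infty$.

Condition on everything except the test-time randomness, apply (14), and take expectations. Since $\hat\tau$ is independent of $(X_{n+1},Y_{n+1})$, the coverage is at least $\mathbb E\,H(\hat\tau)$.

For the analysis, simulate a score $\tilde S_{n+1}$ at the clean test point. With ties broken at random, its rank among $\tilde S_1,\dots,\tilde S_{n+1}$ is uniform. The event $\tilde S_{n+1}<\hat\tau$ implies that the rank is at most $k$, which in turn implies $\tilde S_{n+1}\le\hat\tau$. Hence

$$\mathbb E\,\tilde H(\hat\tau-)\le\frac k{n+1}\le\mathbb E\,\tilde H(\hat\tau).$$

Inequality (13) passes to left limits, including at $+\infty$, and $1-\alpha\le k/(n+1)\le1-\alpha+1/(n+1)$. This proves (6) and (7). The statements about cost follow from Theorem 2, since each point uses $Dm$ samplers. ∎

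### B.4 Proof of Theorem 4

The first assertion follows by averaging (14) over the test point. The $\tilde S_i$ are i.i.d. with distribution function $\tilde H$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives

$$\mathbb P\Big[\sup_\tau|\hat H(\tau)-\tilde H(\tau)|>e_n\Big]\le2e^{-2ne_n^2}=\beta.$$

Combining this with (13) completes the proof. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5

**(a)** Sufficiency follows from Theorem 4. For necessity, fix an instance $(P,f)$. We build a second instance whose calibration outputs are nearly indistinguishable from it, and on which an attack nearly attains $H$. Locally, the construction is the extremal half-space of Cohen et al. (2019).

Let $h>0$ and $T>2\delta$. Put $X'=T\lfloor X/h\rfloor$, with coordinatewise rounding, and $Y'=Y$. For $x\in\mathbb R^d$, let $T\ell$ be the nearest point of $T\mathbb Z^d$, with a fixed rule for ties. Define

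$$f'_q(x,y)=F_{q,h\ell,y}^{-1}\Big(\Phi\Big(\frac{x_1-T\ell_1}\sigma\Big)\Big),$$

where $F^{-1}$ denotes the quantile function. If $f_q$ takes values in a closed set such as $[0,1]$ or $\{0,1\}$, so does $f_q'$. Set

$$\eta=\sqrt d\,h/\sigma+\mathbb P\big[\|\xi\|_\infty\ge T/2-\delta\big].$$

This tends to zero as $h\to0$ and $T\to\infty$, and we assume $\eta<1$.

Condition on $X$ and let $\ell=\lfloor X/h\rfloor$. On the event $\|\xi\|_\infty<T/2-\delta$,

$$f'_q(X'+\xi,y)=F_{q,h\ell,y}^{-1}\big(\Phi(\xi_1/\sigma)\big),\qquad f'_q(X'+\delta\mathbf e_1+\xi,y)=F_{q,h\ell,y}^{-1}\big(\Phi(\xi_1/\sigma+\rho)\big),$$

where $\mathbf e_1$ is the first unit vector. The two right sides have distribution functions $F_{q,h\ell,y}$ and $c\circ F_{q,h\ell,y}$. Also, the Gaussian laws centered at $X$ and $h\ell$ are within $\sqrt d\,h/\sigma$ in total variation. We draw two consequences.

First, given the data, the answers to any one request in the two instances can be coupled to agree with probability at least $1-\eta$. Let $Q$ be the number of requests on the original instance. For every integer $t$, the thresholds $\tau'$ and $\tau''$ of the two runs then differ with probability at most $\mathbb P[Q>t]+t\eta$.

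Second, apply the attack $X'\mapsto X'+\delta\mathbf e_1$. By (1), each attacked sensor has distribution function at most $c\circ F_{q,X,y}+\eta+\omega(\eta)$. By Lemma 2, the coverage at any threshold $\tau$ is at most $H(\tau)+Dm(\eta+\omega(\eta))$, where $H$ belongs to the original instance.

Validity on the second instance now gives

$$1-\alpha\le\mathbb E\,H(\tau')+\mathbb P[Q>t]+t\eta+Dm(\eta+\omega(\eta)).$$

Letting $\eta\to0$ and then $t\to\infty$ proves (a).

**(b)** For every $\gamma>0$ we have $H(\tau^*-\gamma)<1-\alpha<H(\tau^*+\gamma)$. By Theorem 4, $\hat H\to H$ uniformly in probability. Since $k/n\to1-\alpha$, it follows that $\hat\tau\to\tau^*$ in probability.

Suppose valid thresholds $\tau'_n$ converged in probability to some $\tau'<\tau^*$. For $s\in(\tau',\tau^*)$ we would have $\limsup_n\mathbb E\,H(\tau_n')\le H(s)<1-\alpha$, contradicting (a). ∎

### C.2 Proof of Theorem 6

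All three instances have $d=1$. In (a) and (c), $\Psi_y(v,u)=v$.

**(a)** Let $X\sim\mathcal N(0,\bar\sigma^2-\sigma^2)$ and $f(x,y)=x$. Then $c(F_{x,y}(\tau))=\Phi((\tau-x-\delta)/\sigma)$, so $H(\tau)=\Phi((\tau-\delta)/\bar\sigma)$. The RCP1 threshold is $\tau'=\bar\sigma(\Phi^{-1}(1-\alpha)+\rho)$. Substituting it gives the claim.

**(b)** Let $X\sim\mathcal N(\delta,\sigma^2)$, $f(x,y)=\mathbb I[x\le0]$ and $\Psi_y(v,u)=\sum_tv_t+u$. Then $c(F_{X,Y}(0))=\Phi((X-\delta)/\sigma)$ is uniform on $[0,1]$, so $c(p_\alpha)=\alpha$. The number of zeros of $V$ in (4) is a binomial with uniform parameter, and is therefore uniform on $\{0,\dots,m\}$.

BinCP keeps a label when the number of zeros is at least some integer $k'$. This corresponds to $\tau'=m+1-k'$, so $H(\tau')=1-k'/(m+1)$. Validity of the upper confidence bound at parameter $\alpha$ requires $\mathbb P[\mathrm{Bin}(m,\alpha)\ge k']\ge1-\beta$. The central limit theorem gives

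$$k'\le m\alpha-(\Phi^{-1}(1-\beta)-o(1))\sqrt{m\alpha(1-\alpha)},$$

and the claim follows.

**(c)** Let $X=0$ and $f(x,y)=\Phi(x/\sigma)$. Then $F_{X,Y}(\tau)=\tau$ and $H(\tau)=c(\tau)$ on $[0,1]$. Put

$$p_*=c^{-1}(1-\alpha),\qquad t=\kappa_0/\sqrt M,\qquad p_+=p_*+t,\qquad p_-=p_*-2t.$$

Choose $\kappa_0=\kappa_0(\alpha,\rho)>0$ so small that the following hold for every $M$:

- The points $p_\pm$ lie in a fixed compact subset of $(0,1)$.
- $c(p_+)+c(p_-)<2(1-\alpha)$. This is possible because $c'(p_*)>0$.
- $\mathrm{Bin}(M,p_+)$ and $\mathrm{Bin}(M,p_-)$ are within $1/2$ in total variation. This follows from Pinsker's inequality, since their relative entropy is at most $9\kappa_0^2/(p_-(1-p_-))$.

Write $\underline p=\underline p(p_+)$. Validity of the confidence bound at $p_+$ gives $\mathbb P[\underline p>p_+]\le\beta$. Validity at $p_-$, together with the total variation bound, gives $\mathbb P[\underline p\le p_-]\ge1/2-\beta$. Therefore

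$$\begin{aligned}\mathbb E\,c(\underline p)&\le c(p_+)-\big(c(p_+)-c(p_-)\big)(1/2-\beta)+\big(1-c(p_+)\big)\beta\\&\le\frac{c(p_+)+c(p_-)}2+\beta\ <\ 1-\alpha+\beta.\end{aligned}$$

The bound $\underline p(\tau)$ is nondecreasing in $\tau$, so $\tau'\ge p_+$. By convexity,

$$H(\tau')\ge c(p_+)\ge1-\alpha+g(p_*)\,\kappa_0/\sqrt M.\qquad∎$$
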